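# Maximum $st$-flow in a directed planar graph after any number of failures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a directed planar graph with $n$ arcs, polynomially bounded integer capacities, and a fixed source $s$ and sink $t$. We give a data structure of size $n^{1+o(1)}$ that, given any $k$ failed arcs and vertices, reports the exact value of the remaining maximum $st$-flow in $\tilde O(k^2)$ expected time. We also give each arc and vertex a label of $\tilde O(1/\varepsilon)$ bits. From the labels of the failed elements alone, the value can be found to within a factor $1+\varepsilon$ in $\tilde O(k/\varepsilon)$ expected time. Neither size depends on $k$.

## 1 Introduction

Suppose that a network has been analyzed in advance, and that some of its links are then destroyed or weakened. We want to know how much can still be sent from the source to the sink, in time that depends on the amount of damage and hardly at all on the size of the network.

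Planar flow began with such questions. Harris and Ross [15] studied rail networks in order to assess interdiction, and Wollmer [28] asked which arcs of a planar network are the most harmful to lose. For a directed planar graph, the algorithm of Borradaile and Klein [8] evaluates any one scenario in $O(n\log n)$ time. On its way to the maximum, that algorithm passes through a leftmost flow of every smaller value. Damage also leads to smaller values, so we ask: *what do the intermediate flows of the intact network know about its damaged versions?*

We show that logarithmically many of them, together with their rightmost counterparts, account for every scenario. Each of these flows saturates a dual path, along which we unroll the dual into a planar graph of size $O(n)$. After any damage, the flow value is determined by distances between the damaged arcs in these few graphs.

Throughout, $G$ is a directed planar graph with $n$ arcs and integer capacities in $[0,C]$, and $s$ and $t$ are fixed. A *damage of size $k$* is a list of $k\ge 1$ items. Each item is either an arc with a smaller nonnegative integer capacity, or a vertex other than $s$ and $t$ to be deleted. The *remaining value* is the maximum $st$-flow value after the damage. A word has $\Theta(\log (nC))$ bits, and $\tilde O$ hides factors polynomial in $\log(nC)$.

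**Theorem 1.1 (Exact oracle).** *In $n^{3/2+o(1)}\log(nC)$ time one can build a data structure of $n^{1+o(1)}\log (nC)$ words that, given a damage of any size $k$, returns the remaining value in $\tilde O(k^2)$ expected time.*

**Theorem 1.2 (Approximate labels).** *Let $0<\varepsilon\le 1$. In $\tilde O(n/\varepsilon^2)$ time one can give each arc and vertex a label of $\tilde O(1/\varepsilon)$ bits with the following property. Given only a damage of any size $k$ and the labels of its items, one can compute in $\tilde O(k/\varepsilon)$ expected time an integer between $v$ and $(1+\varepsilon)v$, where $v$ is the remaining value.*

This estimate is exact whenever $v<1/\varepsilon$. In particular, labels of polylogarithmic size decide whether $s$ still reaches $t$, however many arcs and vertices fail. In general, exact labels must be much longer.

**Theorem 1.3 (Exact labels).** *Labels of $\tilde O(\sqrt n)$ bits determine the remaining value exactly for damages of every size. Labels of $\Omega(\sqrt n)$ bits are necessary in the worst case, even for two failed arcs and $C=O(n)$.*

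The answers are always correct; randomness affects only the running time.

## 2 Failure oracles for general graphs

For unit capacities, Baswana, Bhanja, and Pandey [5] gave an oracle for two failures whose size is quadratic in the number of vertices. Ahi et al. [2] reduced the size to the number of vertices times the flow value. Choudhary, Kumar, and Saggi [11] treat larger sets of updates by means of oracles for matroid problems. For reachability alone, van den Brand and Saranurak [9] handle any number of failures in nearly quadratic space. None of these results gives almost-linear size for arbitrary capacities and arbitrarily many failures.

## 3 History of planar flow under failures

Hassin [16] showed that when $s$ and $t$ share a face, the flow value is a distance in the dual. Using this, Ausiello et al. [3] found the effect of every single failure in such a graph in linear total time. Balzotti and Franciosa [4] gave additive approximations for single failures in undirected planar graphs.

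Several failures can be fed one at a time to a dynamic algorithm. For undirected planar graphs, Italiano et al. [19] maintain exact values in $\tilde O(n^{2/3})$ time per update. For directed planar graphs, Karczmarz maintains approximate values in $\tilde O(n^{2/3}/\varepsilon)$ amortized time [21] or $\tilde O(n^{6/7}/\varepsilon)$ worst-case time [22]. These algorithms also allow capacities to increase, and those of [19, 22] allow $s$ and $t$ to change. Our structures allow neither.

For reachability between arbitrary pairs under one failure, there are near-optimal oracles [18] and labels [7]. For the exact flow value of a directed planar graph after several failures, we know of no published method faster than recomputation.

| Year | Restriction | Time for $k$ failures | Reference |
|---|---|---|---|
| 2009 | | $O(n\log n)$ | Borradaile and Klein [8] |
| 2011 | undirected | $\tilde O(kn^{2/3})$ | Italiano et al. [19] |
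| 2019 | $st$-planar, $k=1$ | $O(1)$ | Ausiello et al. [3] |
| 2021 | approximate, amortized | $\tilde O(kn^{2/3}/\varepsilon)$ | Karczmarz [21] |
| 2024 | approximate | $\tilde O(kn^{6/7}/\varepsilon)$ | Karczmarz [22] |
| | | $\tilde O(k^2)$ expected | Theorem 1.1 |
| | approximate | $\tilde O(k/\varepsilon)$ expected | Theorem 1.2 |

Table 1: Planar flow values after arc failures, for integer capacities and almost-linear space.

### 3.1 Toward a size independent of $k$

Lowering a capacity shortens an arc of the dual. A minimum cut of the damaged network is therefore a dual cycle made of damaged arcs joined by intact paths. One would like to look these paths up in a distance oracle.

This works directly when $s$ and $t$ share a face. It also works for undirected graphs, where only the parity of the number of turns around $s$ matters. A directed cut, however, must turn around $s$ once in the correct sense. Its intact paths may wind many times, in amounts that cancel only in total. Recording the winding of a path means passing to the universal cover, and the straightforward truncation of the cover has quadratic size.

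We show that every path we need stays within a bounded number of turns of one of $O(\log (nC))$ fixed paths. The argument builds on several earlier ideas:

- Itai and Shiloach [17] and Reif [26] cut an undirected dual along a shortest path.
- The test of a flow value by negative dual cycles is due to Venkatesan (see [20]), and was generalized by Miller and Naor [25].
- Erickson [12] interpreted the algorithm of [8] as a parametric shortest-path computation and analyzed it in the universal cover.
- Fox [13] used a bounded part of a cyclic cover to find shortest non-contractible cycles in directed surface graphs.

The new ingredient is the Confinement Theorem of Section 5. The distance oracles are used as black boxes.

## 4 Preliminaries

### 4.1 Graphs and capacities

We assume that $G$ is embedded and that its underlying undirected graph is connected. As in [8], each arc gives two oppositely directed *darts*. We allow a capacity $c(d)\ge 0$ on every dart; the reverse of an input arc has capacity zero. We write $\mathit{val}(c)$ for the maximum $st$-flow value.

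Walks and paths are sequences of darts. For a simple path $P$, we write $P[x,y]$ for the subpath from $x$ to $y$, and $P[\cdot,x]$ and $P[x,\cdot]$ for a prefix and a suffix. For a tree $T$, we write $T[x,y]$ for the path of darts from $x$ to $y$. A function on darts is extended to walks by summation.

We *normalize* capacities, both before and after the damage, by replacing $c(d)$ with $4n\,c(d)+1$. A cut has at most $n$ darts, so a value $v$ becomes an integer $\lambda\geq 1$ with $4nv\le\lambda\le 4nv+n$. Hence $v=\lfloor \lambda/4n\rfloor$.

Approximations also survive. Suppose $\lambda\le E\le(1+\varepsilon/2)\lambda$. Then $\lfloor E/4n\rfloor$ lies between $v$ and $(1+\varepsilon/2)v+1/2$. If it exceeds $v$, then $\varepsilon v/2\ge 1/2$. In either case it is at most $(1+\varepsilon)v$.

From now on, therefore, all capacities are positive integers. We write $c$ for the intact capacities and $\lambda^*=\mathit{val}(c)$.

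### 4.2 Duality and winding

Let $G^*$ be the dual of $G$. We identify its darts with those of $G$ and read capacities as lengths. The vertices $s$ and $t$ are faces of $G^*$. Fix a vertex $o$ of $G^*$ on the face $t$, and a vertex $o'$ on the face $s$.

Fix also a simple $s$-to-$t$ path of darts $\pi$ in $G$. Let $w(d)$ be $1$ if $d$ is in $\pi$, $-1$ if its reverse is in $\pi$, and $0$ otherwise. For a walk $W$ in $G^*$, we call $w(W)$ its *winding*.

**Lemma 4.1.** *For any nonnegative capacities $c$:*

1. *Every closed walk $W$ in $G^*$ satisfies $c(W)\ge \mathit{val}(c)\,w(W)$. Equality holds for some simple cycle of winding $1$.*
2. *A closed walk of nonzero winding shares a vertex with every walk between $o$ and $o'$.*

*Proof.* A closed walk decomposes into simple cycles and pairs of opposite darts. The pairs have winding zero. By cycle-cut duality, the simple cycles are exactly the sets of darts leaving a vertex set $S$ of $G$ such that $S$ and its complement are both connected. Such a cycle has winding $1$ if $S$ contains $s$ but not $t$, winding $-1$ if $S$ contains $t$ but not $s$, and winding $0$ otherwise. Since $G$ is connected, some minimum $st$-cut has this form. This proves Part 1.

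A closed walk of nonzero winding thus contains a simple cycle with $s$ and $t$ on opposite sides. Part 2 follows from the Jordan curve theorem. □

For $0\le\lambda\le\lambda^*$, the lengths $c-\lambda w$ admit no negative closed walk. A walk that is shortest for these lengths is *$\lambda$-shortest*. Its subwalks are $\lambda$-shortest too.

Dijkstra's algorithm finds such walks once a maximum flow $f^*$ is known. Indeed, $f^*-\lambda^*w$ is a circulation, so it sums to zero on every closed dual walk. The nonnegative lengths $c-(\lambda/\lambda^*)f^*$ therefore have the same shortest walks as $c-\lambda w$.

### 4.3 Spines

Let $0<\mu\le\lambda^*$. Let $B$ be a simple $\mu$-shortest path from $o$ to $o'$. Among the $\mu$-shortest walks from $o'$ to $o$, let $B'$ be one with the fewest darts outside $B$. Deleting closed subwalks increases neither quantity, so we take $B'$ to be simple. We call $B$ and $B'$ the *spines* for $\mu$. Two runs of Dijkstra's algorithm find them.

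**Lemma 4.2.** *If $u$ comes no later than $v$ on both spines, then $B[u,v]=B'[u,v]$.*

*Proof.* Both subpaths are $\mu$-shortest. If they differ, then $B'[u,v]$ has a dart outside $B$, because $B$ is simple. Substituting $B[u,v]$ for $B'[u,v]$ then contradicts the choice of $B'$. □

The spines have a meaning in terms of flows, although the proofs do not need it. Take $o$ as the infinite face of $G$. Under the lengths $c-\mu w$, the distances from $o$ and to $o$ define the two extreme flows of value $\mu$, the leftmost and the rightmost [23, 12]. One of these flows saturates $B$, and the other saturates $B'$.

### 4.4 The cover

The *cover* of $G^*$ has a vertex $(v,j)$ for every vertex $v$ of $G^*$ and every integer $j$. For every dart $d$ from $u$ to $v$ and every $j$, it has a dart of length $c(d)$ from $(u,j)$ to $(v,j+w(d))$. A walk from $(u,i)$ to $(v,j)$ is thus a *lift* of a $u$-to-$v$ walk of winding $j-i$. The cover is planar, since it is drawn by slitting the sphere along $\pi$ and gluing infinitely many copies side by side.

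Let $T$ be a spanning tree of $G^*$. The *level* of $(v,j)$ with respect to $T$ is $j-w(T[o,v])$. The vertices of level $h$ are spanned by a lift $T_h$ of $T$. The *spread* of a walk of $G^*$ is the difference between the largest and smallest levels on any one of its lifts.

**Lemma 4.3.** *Suppose $T$ contains a spine $D$, and let $D_h$ be the lift of $D$ in $T_h$. A walk in the cover from level $i$ to level $j$ contains a vertex of $D_h$ for every $h$ strictly between $i$ and $j$. In particular, a dart changes the level by at most one.*

*Proof.* Extend $D$ inside the faces $s$ and $t$ to a simple curve joining the points $s$ and $t$. The cover is drawn in the universal covering space of the sphere punctured at these two points. There the lifts of the curve are disjoint, and the $h$-th lift separates those of smaller index from those of larger index.

The tree $T_i$ is connected, contains $D_i$, and avoids the $h$-th curve. The same is true of $T_j$ and $D_j$. Hence $T_i$ and $T_j$ lie on opposite sides of that curve, and by planarity a walk between them contains a vertex of $D_h$. □

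The *window* of $T$ is the subgraph of the cover induced by the levels from $-29$ to $29$. It is a planar digraph of size $O(n)$ with positive lengths, and it contains 59 lifts of each vertex.

### 4.5 Distance oracles and negative cycles

We use four published results. In the first three, $K$ is a planar digraph with $m$ vertices and positive integer lengths at most $U$.

**Theorem 4.4 (Long and Pettie [24], building on [10]).** *In $m^{3/2+o(1)}$ time one can build a structure of $m^{1+o(1)}$ words that returns any distance in $K$ in $\log^{2+o(1)}m$ time.*

**Theorem 4.5 (Gavoille et al. [14]).** *Each vertex of $K$ can be given a label of $O(\sqrt m)$ words so that any distance is determined by the labels of its two ends.*

(The label lists the distances to and from the vertices of a sequence of nested separators.)

**Theorem 4.6 (Thorup [27]).** *For $0<\varepsilon\le1$, in $O(m\varepsilon^{-2}\operatorname{polylog}(mU))$ time one can compute a family of directed paths of $K$ and, for each vertex $v$, a set of $O(\varepsilon^{-1}\log m\log(mU))$ connections. A connection is a triple $(Q,x,\alpha)$, where $x$ is a vertex on a path $Q$ of the family and $\alpha$ is an integer. It is either outgoing, with $\alpha\ge \mathit{dist}_K(v,x)$, or incoming, with $\alpha\ge \mathit{dist}_K(x,v)$.*

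*Whenever $u$ reaches $v\ne u$, there are an outgoing connection $(Q,x,\alpha)$ of $u$ and an incoming connection $(Q,y,\beta)$ of $v$, with $x$ no later than $y$ on $Q$, such that*
$$\alpha+\mathit{length}(Q[x,y])+\beta\le(1+\varepsilon)\,\mathit{dist}_K(u,v).$$

**Theorem 4.7 (Bernstein, Nanongkai, and Wulff-Nilsen [6]).** *A Las Vegas algorithm decides in $O(m\operatorname{polylog}(mU))$ expected time whether a digraph with $m$ arcs and integer lengths in $[-U,U]$ has a negative cycle.*

## 5 The oracle

Until Section 5.4, a damage only lowers the capacities of a set $F$ of $k$ darts. We write $c'\le c$ for the new capacities and $\lambda'=\mathit{val}(c')$.

The first step is common to all our constructions.

**UNROLL**$(G,c,s,t)$

- Compute a maximum flow and its value $\lambda^*$ by the algorithm of [8].
- For each $\mu\in\{\frac23,\frac43,\frac83,\dots\}$ with $\mu<\lambda^*$:
  - Find the two spines for $\mu$.
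  - Extend each spine to a spanning tree of $G^*$.
  - Output the windows of the two trees.

This produces $O(\log(nC))$ windows in $\tilde O(n)$ time.

Call a path $P$ of $G^*$ *$\lambda$-critical* if it is simple, is $\lambda$-shortest, and satisfies $c(P)\le\lambda$. The analysis rests on the following theorem, which we prove in Section 6.

**Theorem 5.1 (Confinement Theorem).** *Let $0<\mu<\lambda<2\mu$ and $\lambda\le\lambda^*$. Let $T$ and $T'$ be spanning trees that contain the spines $B$ and $B'$ for $\mu$, respectively. Then every $\lambda$-critical path has spread at most $27$ with respect to $T$ or with respect to $T'$.*

The theorem does not mention failures, which is why our size bounds do not depend on their number. The next lemma makes the connection.

**Lemma 5.2.** *Either $\lambda'=\lambda^*$, or there is a simple cycle*
$$W=e_1\circ P_1\circ\dots\circ e_r\circ P_r$$
*with $w(W)=1$ and $c'(W)=\lambda'$, in which each $e_i$ belongs to $F$ and each $P_i$ is a possibly empty path with no dart of $F$. Each $P_i$ has spread at most $27$ with respect to one of the trees of* UNROLL.

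*Proof.* Lemma 4.1 gives a simple cycle $W$ with $w(W)=1$ and $c'(W)=\lambda'$. If $W$ avoids $F$, then $\lambda'=c(W)\ge\lambda^*$, so $\lambda'=\lambda^*$. Otherwise split $W$ at the darts of $F$. Each $P_i$ is simple, and $c(P_i)=c'(P_i)\le\lambda'$.

Under the lengths $c'-\lambda'w$, the cycle $W$ has length zero and no closed walk is negative. Suppose some walk with the same ends as $P_i$ were shorter under $c-\lambda'w$. Since $c'\le c$, with equality on $P_i$, it would also be shorter under $c'-\lambda'w$. Substituting it into $W$ would give a negative closed walk. Hence $P_i$ is $\lambda'$-critical.

Finally, $\lambda'$ is a positive integer at most $\lambda^*$, and no term of $\frac23,\frac43,\frac83,\dots$ is an integer. So UNROLL considers a $\mu$ with $\mu<\lambda'<2\mu$, and the Confinement Theorem applies. □

In particular, in one of the windows, $P_i$ has a lift that starts at level $0$.

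### 5.1 EVALUATE

A *sketch* is a digraph whose nodes stand for vertices of $G^*$, and whose arcs each carry a nonnegative integer *length* and an integer *winding*. Several nodes may stand for the same vertex.

The sketch is *sound* if every arc that lies on a cycle corresponds to a walk of $G^*$ between the vertices its ends stand for, with the same winding, and with $c'$-length at most the length of the arc.

**EVALUATE**(sketch)

- By binary search, find the largest integer $\lambda\in[0,\lambda^*]$ for which no cycle of the sketch has $\mathit{length}-\lambda\cdot\mathit{winding}<0$.
- Return $\lambda$.

Lengths are nonnegative, so the values of $\lambda$ that pass the test form an interval starting at $0$. By Theorem 4.7, the expected time is the size of the sketch times $\tilde O(1)$.

**Lemma 5.3.** *On a sound sketch,* EVALUATE *returns a number between $\lambda'$ and $\lambda^*$. If the sketch has a closed walk of winding $1$ and length $L$, the number is at most $L$.*

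*Proof.* By soundness and Lemma 4.1, every cycle of the sketch has length at least $\lambda'$ times its winding. So $\lambda'$ passes the test. For $\lambda>L$ the given closed walk is negative, and so is one of its cycles. □

It remains to build small sound sketches that contain a good copy of the cycle of Lemma 5.2. When $\lambda'=\lambda^*$, soundness alone suffices. In each sketch, the ends in $G^*$ of the darts of $F$ are nodes, called *terminals*. Each $e\in F$ is an arc with length $c'(e)$ and winding $w(e)$.

### 5.2 Exact values

Build the oracle of Theorem 4.4 for each window. For each tree $T$, store the numbers $w(T[o,v])$, which identify the lifts of $v$ in its window.

Given a damage, consider every window $K$, every ordered pair of terminals $p,q$ (possibly equal), and all their lifts $(p,i)$ and $(q,j)$ in $K$. If the distance from $(p,i)$ to $(q,j)$ in $K$ is finite, add an arc from $p$ to $q$ with that length and with winding $j-i$.

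The sketch has $\tilde O(k^2)$ arcs and is built in $\tilde O(k^2)$ time. It is sound because $c'\le c$. For each nonempty $P_i$ of Lemma 5.2, it has an arc with the same ends and winding and with length at most $c(P_i)$. These arcs and the darts $e_i$ form a closed walk of winding $1$ and length at most $\lambda'$. By Lemma 5.3, EVALUATE returns $\lambda'$.

This proves Theorem 1.1 for damaged arcs.

The same sketch can be built from labels. The label of a dart $e$ contains $n$, $\lambda^*$, $w(e)$, and the names of the ends of $e$. For every lift of these ends in every window, it also contains the second coordinate of the lift and its label from Theorem 4.5. This proves the upper bound of Theorem 1.3 for damaged arcs.

### 5.3 Approximate values

Apply Theorem 4.6 with parameter $\varepsilon/2$ to each window. Form labels as in Section 5.2, with the connections of a lift in place of its distance label. With each connection $(Q,x,\alpha)$, record the position of $x$ on $Q$, the length of $Q[\cdot,x]$, and the second coordinate $j(x)$ of $x$. A label has $\tilde O(1/\varepsilon)$ bits.

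Given a damage, create a node for each pair $(Q,x)$ that occurs in the labels of its darts. Add the following arcs.

- For an outgoing connection $(Q,x,\alpha)$ of a lift $(p,i)$, add an arc from $p$ to $(Q,x)$ with length $\alpha$ and winding $j(x)-i$.
- For an incoming connection $(Q,y,\beta)$ of a lift $(q,i)$, add an arc from $(Q,y)$ to $q$ with length $\beta$ and winding $i-j(y)$.
- Sort the nodes of each path $Q$ by position. For consecutive nodes $(Q,x)$ and $(Q,y)$, add an arc with the length of $Q[x,y]$ and winding $j(y)-j(x)$.

This sketch has $\tilde O(k/\varepsilon)$ arcs. It is sound because each arc is backed by a walk in a window.

Each nonempty $P_i$ has a lift in some window. Theorem 4.6, applied to the ends of that lift, gives a walk in the sketch with the same ends and winding as $P_i$ and with length at most $(1+\varepsilon/2)\,c(P_i)$. The lengths of the $P_i$ and $e_i$ are nonnegative and sum to $\lambda'$. So the sketch has a closed walk of winding $1$ and length at most $(1+\varepsilon/2)\lambda'$, however many pieces there are.

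Lemma 5.3 and the rounding of Section 4.1 now prove Theorem 1.2 for damaged arcs.

### 5.4 Vertex failures

Before normalizing, replace each vertex $v\ne s,t$ of $G$ by a cycle with one vertex for each arc end at $v$. Give the darts of this cycle capacity $nC+1$ in both directions. No minimum cut splits an intact cycle, so flow values are unchanged. Deleting $v$ is equivalent to lowering the capacities of its cycle to zero, that is, to $1$ after normalization.

The face inside the cycle is a vertex of the dual, which we call a *hub*. The darts of the cycle are exactly the dual darts incident to the hub. No two hubs are adjacent.

In each window, number the lifts of hubs in binary. Replace the window by one *copy* for each bit position $i$ and each $b\in\{0,1\}$. In that copy, a hub lift whose $i$-th bit is $b$ keeps only its outgoing darts, and every other hub lift keeps only its incoming darts. All these darts get length $1$.

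Now use the constructions above on the copies. The hub of each failed vertex is a terminal. The darts at hubs are not added to the sketch as arcs, and their other ends need not be terminals.

The sketches are still sound. In a copy, a hub lift can occur on a walk only as its first or last vertex. The shortened darts of an intact hub can therefore be used only by arcs at a node $(Q,x)$ in which $x$ is a lift of that hub. Such a node has no entering arc or no leaving arc, so it lies on no cycle.

Apply Lemma 5.2 with $F$ the set of all lowered darts. The cycle $W$ avoids intact hubs, whose darts are longer than $\lambda^*$. Split $W$ at the failed hubs and at the other damaged darts. Each piece is a path $P_i$ with at most one hub dart added at each end. It has spread at most $29$ for some tree, so it has a lift in that tree's window.

If both ends of this lift are hub lifts, they are distinct. Indeed, a piece from a hub to itself is all of $W$ and has winding $1$. Hence some copy contains the lift, with length equal to its $c'$-length.

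The arguments of Sections 5.2 and 5.3 now apply unchanged, at the cost of a factor $O(\log n)$. This completes the proofs of Theorems 1.1 and 1.2 and of the upper bound in Theorem 1.3.

### 5.5 A lower bound for exact labels

We adapt the weighted grids used for distance lower bounds in [14, 1]. Let $X$ be an $m\times m$ matrix of zeros and ones, and let $M=10m^2$. We describe the dual graph. For $1\le i,j\le m$, it has the darts

- from $(i,j-1)$ to $(i,j)$, of length $2i$;
- from $(i,j)$ to $(i+1,j)$, of length $2$;
- from $(i,j-1)$ to $(i+1,j)$, of length $2i+2-X_{ij}$.

Add a vertex $o$ outside the grid, with darts $a_i$ from $o$ to $(i,0)$ and $b_j$ from $(m+1,j)$ to $o$. These darts, and the reverses of all the darts listed, have length $M$.

Let $s$ and $t$ be the two faces at $o$ that lie between the $a$-darts and the $b$-darts. Name them so that the cycles formed by listed darts have winding $1$. The primal network has $\Theta(m^2)$ arcs.

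Let $a_i$ and $b_j$ fail. The simple cycles of length less than $M$ consist of these two darts and a monotone grid path from $(i,0)$ to $(m+1,j)$. Let $L=2ij+2(m+1-i)$.

If all rightward steps of the path start in row $i$, its least possible length is $L-X_{ij}$. Otherwise, each rightward step from a later row adds at least $1$ to $L$, and row $i$ saves at most $1$, so the length is at least $L$. The remaining value is therefore $L-X_{ij}$.

Thus the labels of the $2m$ arcs $a_i,b_j$ determine $X$. For some $X$, one of them must have at least $m/2-1$ bits. This completes the proof of Theorem 1.3.

## 6 Confinement Theorem

The proof has three steps. First we show that a critical path can wind relative to a spine only while moving backward along that spine. Next we show that winding far enough creates a structure, called a *coil*, that separates the beginning of the path from its end. Finally, the two spines run in opposite directions, so a coil for one is incompatible with a coil for the other.

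Fix $\mu$, $\lambda$, and a $\lambda$-critical path $P$ as in the theorem, and fix a lift of $P$. Since $P$ is simple, each of its vertices has a well-defined level with respect to each tree. Let $D$ be either spine, and let $\ell(\cdot)$ denote level with respect to the tree chosen for $D$.

**Lemma 6.1 (Reversal).** *If $x$ and $y$ lie on both $P$ and $D$, and $|\ell(x)-\ell(y)|\ge2$, then they occur in opposite orders on $P$ and $D$.*

*Proof.* Suppose $x$ precedes $y$ on both. Since $D$ is a path in the tree,
$$\Delta:=\ell(y)-\ell(x)=w(P[x,y])-w(D[x,y]).$$
The path $D[x,y]$ is $\mu$-shortest and $P[x,y]$ is $\lambda$-shortest, so
$$\mu\Delta\ \le\ c(P[x,y])-c(D[x,y])\ \le\ \lambda\Delta .$$
Since $\mu<\lambda$, we get $\Delta\ge0$. The middle term is at most $c(P)\le\lambda<2\mu$, so $\Delta\le1$. □

**Definition 6.2 (Coil).** *A* coil *for $D$ is a sequence $x_0,\dots,x_4$ of vertices common to $P$ and $D$, in this order on $P$, such that $|\ell(x_{i+1})-\ell(x_i)|=3$ for $i=0,\dots,3$.*

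**Lemma 6.3 (Coil Creation).** *A subpath of $P$ whose spread is at least $14$ with respect to the tree of $D$ contains a coil for $D$.*

*Proof.* Suppose the subpath goes from level $h$ to a later vertex of level at least $h+14$. Five applications of Lemma 4.3 give vertices of $D$ at levels $h+1$, $h+4$, $h+7$, $h+10$, and $h+13$, in this order. The descending case is symmetric. □

By Lemma 6.1, a coil appears on $D$ in the order $x_4,\dots,x_0$. Its two *turns* are the closed walks
$$Z_1=P[x_1,x_2]\circ D[x_2,x_1],\qquad Z_2=P[x_2,x_3]\circ D[x_3,x_2].$$
The winding of $Z_i$ is $\ell(x_{i+1})-\ell(x_i)=\pm3$. The *front* and *back* of the coil are
$$P[\cdot,x_0]\cup D[x_0,\cdot]\qquad\text{and}\qquad P[x_4,\cdot]\cup D[\cdot,x_4],$$
respectively. Both are connected. The front contains the last vertex of $D$, and the back contains the first vertex of $D$.

**Lemma 6.4 (Coil Separation).** *Neither the front nor the back of a coil shares a vertex with its turns.*

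*Proof.* Let $z$ lie on both $P$ and $D$, and let $0\le i\le3$. We claim:

(a) If $z$ is no later than $x_i$ on $P$, then $z$ is strictly later than $x_{i+1}$ on $D$.

(b) If $z$ is no earlier than $x_{i+1}$ on $P$, then $z$ is strictly earlier than $x_i$ on $D$.

The levels of $x_i$ and $x_{i+1}$ differ by $3$, so one of them differs from $\ell(z)$ by at least $2$. In case (a), Lemma 6.1 places $z$ later on $D$ than that vertex. Since $x_i$ is later than $x_{i+1}$ on $D$, this gives (a) either way. The proof of (b) is symmetric.

The turns together consist of $P[x_1,x_3]$ and $D[x_3,x_1]$. Both $P$ and $D$ are simple, so we need only compare parts of $P$ with parts of $D$.

- By (a) with $i=0$, the path $P[\cdot,x_0]$ avoids $D[x_3,x_1]$.
- By (b) with $i=3$, the path $P[x_4,\cdot]$ avoids $D[x_3,x_1]$.
- By (b) with $i=0$, the path $P[x_1,x_3]$ avoids $D[x_0,\cdot]$.
- By (a) with $i=3$, the path $P[x_1,x_3]$ avoids $D[\cdot,x_4]$. □

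**Lemma 6.5 (Coil Exclusion).** *Let $D$ and $D'$ be the two spines, in either order. There cannot be a coil $x_0,\dots,x_4$ for $D$ and a coil $y_0,\dots,y_4$ for $D'$ with $x_4$ no later than $y_0$ on $P$.*

*Proof.* Suppose both coils exist. Let $Z_1,Z_2$ be the turns of the first, and let $X$ be its back. Let $Z'_1,Z'_2$ be the turns of the second, and let $Y$ be its front. Let $g$ be the first vertex of $D$, which is also the last vertex of $D'$. Let $g'$ be the other end of the spines. By the order of the coils and Lemma 6.4:

- $X$ is connected, contains $g$ and $P[y_1,y_3]$, and avoids $Z_1$ and $Z_2$.
- $Y$ is connected, contains $g$ and $P[x_1,x_3]$, and avoids $Z'_1$ and $Z'_2$.

We claim that $Z_i$ and $Z'_i$ share a vertex, for $i=1,2$. Suppose they are disjoint. Follow any walk from $g'$ to $g$ until it first meets one of them; by Part 2 of Lemma 4.1, it does meet one.

If it meets $Z'_i$ first, continue along $Z'_i$ to $y_i$, and then within $X$ to $g$. This is a walk from $g'$ to $g$ that avoids $Z_i$. If it meets $Z_i$ first, continue along $Z_i$ to $x_i$, and then within $Y$ to $g$. This walk avoids $Z'_i$. Either outcome contradicts Part 2 of Lemma 4.1, which proves the claim.

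A common vertex of $Z_i$ and $Z'_i$ lies in neither $X$ nor $Y$. So it lies in neither $P[y_1,y_3]$ nor $P[x_1,x_3]$, and must belong to the spine parts of both turns. We obtain vertices
$$u\in D[x_3,x_2]\cap D'[y_3,y_2],\qquad v\in D[x_2,x_1]\cap D'[y_2,y_1].$$

On both spines, $u$ comes no later than $v$. By Lemma 4.2, $D[u,v]=D'[u,v]$. The first of these paths contains $x_2$, and the second is part of $D'[y_3,y_1]$. Hence $x_2$ lies on $Z'_1$ or $Z'_2$. But $x_2$ belongs to $Y$, a contradiction. □

*Proof of Theorem 5.1.* Suppose $P$ has spread at least $28$ with respect to both trees. Take the shortest prefix of $P$ that has spread at least $14$ with respect to one of the trees, and let $D$ be the spine of that tree.

A dart changes levels by at most one, so this prefix has spread at most $14$ with respect to the other tree. The rest of $P$ therefore has spread at least $14$ with respect to that other tree. By Lemma 6.3, the prefix contains a coil for $D$, and the rest contains a coil for the other spine. This contradicts Lemma 6.5. □

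## 7 Closing Remarks

The Confinement Theorem holds for real capacities, but the number of windows grows with the logarithm of their range. The Unusability Theorem of [8] implies that the dual tree of the leftmost flow changes only $O(n)$ times over all values. Can this be used to share storage among the windows and remove the dependence on $C$?

We leave two further questions. Can the exact query time be reduced to $\tilde O(k)$ with almost-linear space? And can a structure of this size report, in addition to the value, the flow on a given arc in a maximum flow of the damaged network?
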